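# When Elastic Weight Consolidation Works: A Sharp Width Threshold for ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Elastic weight consolidation (EWC) protects earlier tasks with a diagonal quadratic penalty. It works well on some continual learning problems, and is widely believed to be unable to learn classes incrementally. We determine when it works for two-layer ReLU networks with a random hidden layer.

At sufficient width, EWC approaches the Bayes risk on every task whenever each task lies outside the convex hull of the earlier ones. For normalized inputs, this covers every class-incremental problem with disjoint supports.

Our main result gives the width that this takes. Suppose that $n$ old examples lie in a ball of radius $R$, and that a gap $\gamma$ separates them from the new task. If $R<\gamma$, a width independent of $n$ and of the dimension suffices. If $R>\gamma$, the necessary and sufficient width in the worst case is $n^{R^2/\gamma^2+o(1)}$. A modified penalty with the same memory removes the dependence on $n$. However, every penalty based on per-parameter importance needs width exponential in $R^2/\gamma^2$, on a problem that sketched Jacobians solve with polynomial memory.

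## 1 Introduction

A network trained on one task after another usually loses what it learned first. The best known remedy is EWC [Kir+17]. It stores one number per parameter, the diagonal entry of the Fisher matrix, and charges for changing each parameter in proportion to that number.

The record of EWC is uneven. It is close to joint training when tasks are obtained by permuting pixels, and it collapses when classes arrive a few at a time [Kem+18, VT19]. This contrast was the starting point of Heckel [Hec22]. He proved that a random sketch of the Jacobian, used in place of the diagonal, gives guarantees for linear models and wide networks. For a ReLU random feature model, he observed that the sketch solves incremental MNIST while EWC does not. His theorems on EWC itself concern a linear classifier on two Gaussian mixtures, and give one case of success and one of failure.

This leaves the original question open for networks. On which tasks does EWC work, and can a wider network repair it where it fails? We answer both questions for ReLU random features. Our contributions are the following.

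- **EWC can learn classes incrementally.** It is consistent at large width, for arbitrary labels and any number of tasks, if each task avoids the convex hull of its predecessors. Inside the hull it can fail at every width (Theorem 1).
- **The required width has a sharp threshold.** This is our main result. Let $\kappa=R^2/\gamma^2$. For $\kappa<1$, constant width suffices. For $\kappa>1$, width $n^{\kappa+\eta}$ suffices, and width $n^{\kappa-\eta}$ does not, for every $\eta>0$ and however EWC is tuned (Theorems 2 and 4).
- **The dependence on $n$ can be removed, but an exponential dependence on $\kappa$ cannot.** An $\ell_1$ penalty built from the same Fisher diagonal works at constant width for every $\kappa$. Every importance based penalty needs width $e^{\Omega(\kappa)}$, even if both layers are trained, on a problem that a sketched Jacobian solves at width $O(\kappa)$ (Theorems 2 and 5).

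### 1.1 Related work

Most exact analyses of regularization concern linear regression or linear classifiers [Evr+22, Hec22, LWB25, Kar+26a, Kar+26b]. Peng et al. [Pen+26] give recovery guarantees for replay and data-dependent regularization on dependent tasks. Lower bounds on the memory of general continual learners appear in [KHD20, CPP22]. These works do not determine when the Fisher diagonal protects a ReLU network.

Lesort et al. [LSF19] argue that regularization cannot ensure discrimination between classes of different tasks unless the memory models the past distribution. Khademi Nori and Kim [KK24] give a related infeasibility result. Our guarantees are possible because the Fisher diagonal of a wide ReLU layer does describe the past: its zeros record the convex hull of the old inputs.

That sparse activations reduce interference is an old idea [Fre91], and some methods explicitly assign inactive neurons to new tasks [GKC19]. The effect of width on forgetting is studied in [Mir+22, GL24]. We determine when EWC finds such neurons on its own. Penalties of $\ell_1$ type have also been proposed before [Gau+20].

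Our proofs use the operator view of random feature approximation [Bac17], the link between ReLU networks and the Radon transform [Ong+20], and the device of isolating the kink of a single example [OS20].

## 2 Problem statement

Task $t\in\{1,\dots,T\}$ is a distribution $P_t$ of pairs $(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le1$ and $|y|\le1$. It may be a population or the empirical distribution of a training set. We write
$$L_t(f)=\mathbb E_{P_t}(f(x)-y)^2,\qquad \|f\|_t^2=\mathbb E_{P_t}f(x)^2 .$$
After the last task, a single function must have small loss on all tasks. It is not told which task an input comes from.

The model has $k$ hidden neurons:
$$f_\theta(x)=\frac1k\sum_{j=1}^k\theta_j\phi_j(x),\qquad \phi_j(x)=\mathrm{relu}(\langle w_j,x\rangle+b_j).$$
The weights $w_j\sim\mathcal N(0,I)$ and the biases $b_j$, which have density $e^{-|b|}/2$, are independent. Except in Theorem 5, only $\theta$ is trained. Apart from the biases, this is the model of the incremental MNIST experiment in [Hec22]. We use biases with exponential tails so that the position of the origin does not affect our exponents. We write $|\theta|^2=\frac1k\sum_j\theta_j^2$.

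For classification with one-hot labels and quadratic loss, training decouples across the outputs. Our guarantees then apply to each output, and the classification error is at most twice the sum of their losses.

## 3 A family of importance based continual learning algorithms

Starting from $\theta_0=0$, we set $\theta_t=\theta_{t-1}+\Delta_t$, where $\Delta_t$ minimizes
$$L_t(f_{\theta_{t-1}+\Delta})+\lambda\,\Omega_t(\Delta).$$
Up to normalization, the Fisher diagonal accumulated before task $t$ is
$$F_j=\sum_{i<t}\|\phi_j\|_i^2 .$$
We suppress its dependence on $t$, and consider three kinds of penalty.

i) **EWC.** For a damping constant $\tau_t\ge0$,
$$\Omega_t(\Delta)=\frac1k\sum_j(F_j+\tau_t)\Delta_j^2 .$$
For $\tau_t=0$ this is the EWC variant of [Hec22], with regularization parameter $k\lambda$.

ii) **$\ell_1$-EWC.** This penalty uses the same stored numbers:
$$\Omega_t(\Delta)=\Big(\frac1k\sum_j\sqrt{F_j}\,|\Delta_j|\Big)^2+\tau_t|\Delta|^2 .$$

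iii) **General importance penalties.** Here $\Omega$ is any function with values in $[0,\infty]$ that is finite at zero and rewards shrinking. That is, if $\Omega(\Delta)<\infty$, if $\Delta'\neq\Delta$, and if each $\Delta'_i$ lies between $0$ and $\Delta_i$, then $\Omega(\Delta')<\Omega(\Delta)$. This includes i) and ii) with damping, all diagonal quadratics with positive weights, and their combinations with frozen parameters.

By the triangle and Cauchy–Schwarz inequalities, penalties i) and ii) satisfy
$$\|f_\Delta\|_i^2\le\Omega_t(\Delta)\quad(i<t),\qquad \tau_t|\Delta|^2\le\Omega_t(\Delta).\tag{1}$$
A large $\lambda$ therefore prevents forgetting. The question is whether the new task can still be learned.

## 4 Guarantees for very wide networks

We first place no limit on the width.

**Theorem 1.**

i) Suppose that the inputs of each task lie almost surely outside the closed convex hull of the input supports of the earlier tasks. For every $\epsilon\in(0,1)$ there are $\lambda,\tau_1,\dots,\tau_T>0$ and $k_0$ such that, for every $k\ge k_0$, with probability at least $1-\epsilon$, EWC satisfies
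$$L_t(f_{\theta_T})\le\inf_{h\ \mathrm{measurable}}L_t(h)+\epsilon\quad\text{for all }t .$$

ii) Let task 1 have label $0$. Let task 2 be the single example $(x_0,1)$, where $x_0=\mathbb E_{P_1}[q(x)x]$ for some $q\ge0$ with $\mathbb E_{P_1}q=1$ and $\mathbb E_{P_1}q^2<\infty$. For every width and all $\lambda,\tau_1,\tau_2>0$, EWC satisfies
$$L_1(f_{\theta_2})+L_2(f_{\theta_2})\ge\frac1{1+\mathbb E_{P_1}q^2}.$$

Part ii) covers the relative interior of the old convex hull, and the entire hull of a finite training set. Its labels are those seen by the output unit of a newly introduced class.

A convex combination of distinct unit vectors lies strictly inside the unit ball. Hence, **for normalized inputs, part i) applies whenever the tasks have disjoint supports**. On such problems, the failure of EWC is a matter of width and tuning.

## 5 Guarantees for networks of finite width

Let $R\in(0,1]$ and $\gamma>0$. We call a task sequence *$(R,\gamma)$-separated* if, for each $t\ge2$, there are a point $c$, a unit vector $u$ and a number $\beta$ such that

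- all inputs of earlier tasks satisfy $\|x-c\|\le R$ and $\langle u,x\rangle\le\beta-\gamma$;
- all inputs of task $t$ satisfy $\langle u,x\rangle\ge\beta$.

The algorithm does not know $c$, $u$ or $\beta$. Throughout,
$$\kappa=R^2/\gamma^2 .$$

We compare with two-layer networks of any width whose hidden layer is chosen freely. Let $\mathcal F_B$ consist of the functions $\sum_la_l\,\mathrm{relu}(\langle v_l,x\rangle+b'_l)$ with $\|v_l\|\le1$, $|b'_l|\le1$ and $\sum_l|a_l|\le B$. An algorithm *succeeds* if, with probability at least $1-\epsilon$ over the hidden layer,
$$L_t(f_{\theta_T})\le\inf_{h\in\mathcal F_B}L_t(h)+\epsilon\quad\text{for all }t .$$
The comparison uses a separate network for each task. Success therefore implies matching joint training over $\mathcal F_B$.

**Theorem 2.** Fix $R,\gamma,T$, $B\ge1$ and $\epsilon,\eta\in(0,1)$. There are $k_0$ and $n_0$, depending only on these numbers, such that the following holds for every $(R,\gamma)$-separated sequence of $T$ tasks, in every dimension.

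i) If $\kappa<1$, EWC succeeds at every width $k\ge k_0$.

ii) If $T=2$ and task 1 has at most $n$ inputs, where $n\ge n_0$, EWC succeeds at every width $k\ge n^{\kappa+\eta}$.

iii) For every $\kappa$, $\ell_1$-EWC succeeds at every width $k\ge k_0$.

In each case $\lambda=(16T/\epsilon)^2$. The damping constants are positive and depend only on the fixed numbers and, in part ii), on $n$.

Theorem 4 below shows that the condition in part i) and the exponent in part ii) are both sharp.

The intuition is as follows. A fraction of about $e^{-s^2/2}$ of the neurons has $\langle w,u\rangle\approx s$. With a suitable bias, such a neuron responds to the new task, while its Fisher entry is at most about $e^{-s^2/(2\kappa)}$. EWC distributes an update in inverse proportion to the Fisher entries. In the worst case, these selective neurons thus receive total weight
$$e^{-s^2/2}\,e^{s^2/(2\kappa)} .$$
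For $\kappa<1$ this grows with $s$, and rare selective neurons absorb the update. For $\kappa>1$ they are outweighed by ordinary neurons, which interfere with the old task. This changes only when $e^{-s^2/(2\kappa)}$ falls below $1/n$, at which point Fisher entries become exactly zero. Such neurons have frequency about $n^{-\kappa}$.

The main work in the proof is to show that the selective neurons, which all lean in the same direction, can still represent the required update.

Parts i) and iii) also bound the test loss when each task is a sample of size $n$ from a separated population. The proof gives $|\theta_T|\le A$ with $A$ independent of $n$. The loss is a quadratic form in the second moment matrix of $v=(\phi_1(x)/\sqrt k,\dots,\phi_k(x)/\sqrt k,y)$, and $\mathbb E\|v\|^4$ is bounded by an absolute constant. Hence training and test loss differ by $O((1+A^2)/\sqrt n)$ in expectation, uniformly over $|\theta|\le A$. Part ii) concerns the training loss only.

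### 5.1 Continual learning on long sequences of tasks

The constant $k_0$ above grows very quickly with $T$ and $B/\epsilon$. For finite training sets, the next result gives a polynomial dependence on the number of tasks, and requires no tuning.

**Theorem 3.** Consider an $(R,\gamma)$-separated sequence of training sets with $N$ examples in total. Suppose each task has at most $m$ examples, whose inputs are at distance at least $\zeta\in(0,1]$ from each other. For $\eta>0$ there is $C=C(R,\gamma,\eta)$ such that the following holds for $\epsilon\le1/2$ and
$$k\ge C\,\frac{m^2}{\zeta}\,N^{\kappa+\eta}\log\frac N\epsilon .$$
With probability at least $1-\epsilon$, for all labels and all $\lambda>0$, every run of EWC without damping ends with zero loss on every task.

### 5.2 Permuted and incremental tasks

Suppose that all images have unit norm and correlation at least $a\in(0,1)$ with a unit template $\mu$. They then lie within distance $R=\sqrt{1-a^2}$ of $a\mu$. Let the second task apply a permutation $\Pi$.

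In the spirit of [Hec22], idealize permuted vectors as orthogonal to unpermuted ones. The direction $u=(\Pi\mu-\mu)/\sqrt2$ then gives $\gamma=\sqrt2a$, so that
$$\kappa=\frac{1-a^2}{2a^2}.$$
The permutation itself creates a large gap, whatever the labels are, and $\kappa<1$ once $a>1/\sqrt3$.

Nothing creates such a gap between similar classes. If the old classes have radius ten times their distance to the new one, the exponent is $100$. This is a possible explanation of the observed contrast. Our lower bounds are worst-case statements, and do not by themselves prove failure on a particular dataset.

## 6 Negative results for learning classes sequentially

We first show that Theorem 2 is sharp. Let $e_0,\dots,e_n$ be the standard basis. Task 1 consists of the examples $(Re_i,0)$ for $i=1,\dots,n$, and task 2 is the example $(\gamma e_0,1)$.

The old inputs have the limiting geometry of a spherical Gaussian cluster in high dimension. The tasks are $(R,\gamma)$-separated, and each is fitted exactly by a function in $\mathcal F_1$. The single neuron $\mathrm{relu}(\langle e_0,x\rangle)/\gamma$ fits both.

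**Theorem 4.** Let $0<\gamma<R\le1$ and $\eta\in(0,1)$. There is $c_0=c_0(R,\gamma)>0$ such that, for all large $n$ and every width $k\le n^{\kappa-\eta}$, with probability at least $1/400$, EWC satisfies
$$L_1(f_{\theta_2})+L_2(f_{\theta_2})\ge c_0$$
simultaneously for all $\lambda,\tau_1>0$ and $\tau_2\ge0$. The probability tends to one as $k\to\infty$.

Moreover, fix $R$ and $\epsilon>0$. If $\gamma$ is small enough and $k\le n^{\kappa-\eta}$ is large enough, the sum is at least $1/2-\epsilon$ with probability at least $1-\epsilon$.

The constant prediction $1/2$ achieves the sum $1/2$, so the last statement describes complete failure. Theorems 2 and 4 together give the worst-case width that EWC needs for two tasks and small fixed $\epsilon$:
$$\Theta(1)\quad\text{if }R<\gamma,\qquad\qquad n^{R^2/\gamma^2+o(1)}\quad\text{if }R>\gamma .$$

Could better importance weights, or a trained hidden layer, make small gaps affordable? Fix $x_0\in\mathbb R^d$ with nonnegative entries and $\|x_0\|\le1/2$. Let task 1 consist of $(x_0+e_l/2,\,0)$ for $l=1,\dots,d$, and let task 2 be $(x_0,1)$. Here $R=1/2$ and $\gamma=1/(2\sqrt d)$, so $\kappa=d$. The initial network fits task 1 exactly, and training on task 2 starts from it.

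**Theorem 5.** For this problem, the following holds.

i) Let $\eta\in(0,1/8]$. With probability at least $1-2ke^{-\eta^2\kappa/2}$, for every importance penalty $\Omega$, every minimizer of $L_2+\Omega$ over the parameters of both layers has $L_1+L_2\ge1/2-2\eta$. The penalty may depend on the initial network and on both tasks.

ii) Let $k=4(\kappa+1)$. With probability at least $1-e^{-\kappa/2}$, training $\theta$ with the sketched Jacobian penalty of [Hec22], using $\kappa$ rows, gives $L_1=L_2=0$.

The sketch stores $O(\kappa^2)$ numbers, while every importance penalty needs $e^{\Omega(\kappa)}$ parameters. Once the size of the model is counted, the diagonal can be exponentially more expensive than the sketch.

## 7 Conclusion

For ReLU random features, convex geometry determines whether EWC can work, and the ratio of radius to gap determines the width it needs. EWC can learn classes incrementally, but the required width jumps from a constant to $n^{R^2/\gamma^2}$ as the radius passes the gap.

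Our guarantees assume quadratic loss and a fixed hidden layer. We have not determined the width at $R=\gamma$, or the sharp exponent for more than two tasks. Whether learned representations move practical problems across the threshold also remains open.

## References

[Bac17] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.

[CPP22] X. Chen, C. Papadimitriou, B. Peng. Memory bounds for continual learning. *FOCS*, 2022.

[Evr+22] I. Evron et al. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

[Fre91] R. French. Using semi-distributed representations to overcome catastrophic forgetting in connectionist networks. *CogSci*, 1991.

[Gau+20] A. Gaurav et al. Simple continual learning strategies for safer classifiers. *SafeAI workshop*, 2020.

[GKC19] S. Golkar, M. Kagan, K. Cho. Continual learning via neural pruning. arXiv:1903.04476.

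[GL24] E. Guha, V. Lakshman. On the diminishing returns of width for continual learning. *ICML*, 2024.

[Hec22] R. Heckel. Provable continual learning via sketched Jacobian approximations. *AISTATS*, 2022. arXiv:2112.05095.

[Hel99] S. Helgason. *The Radon Transform*, 2nd ed. Birkhäuser, 1999.

[Kar+26a] G. Karpel et al. Optimal L2 regularization in high-dimensional continual linear regression. arXiv:2601.13844.

[Kar+26b] G. Karpel, I. Evron, R. Meir, D. Soudry. Continual classification beyond the kernel regime: harnessing the sparsity bias of L2 regularization in diagonal linear networks. arXiv:2611.06759.

[Kem+18] R. Kemker et al. Measuring catastrophic forgetting in neural networks. *AAAI*, 2018.

[KHD20] J. Knoblauch, H. Husain, T. Diethe. Optimal continual learning has perfect memory and is NP-hard. *ICML*, 2020.

[Kir+17] J. Kirkpatrick et al. Overcoming catastrophic forgetting in neural networks. *PNAS*, 2017.

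[KK24] M. Khademi Nori, I.-M. Kim. Task confusion and catastrophic forgetting in class-incremental learning. arXiv:2410.20768.

[LSF19] T. Lesort, A. Stoian, D. Filliat. Regularization shortcomings for continual learning. arXiv:1912.03049.

[LWB25] H. Li, J. Wu, V. Braverman. Memory-statistics tradeoff in continual learning with structural regularization. arXiv:2504.04039.

[Mir+22] S. I. Mirzadeh et al. Wide neural networks forget less catastrophically. *ICML*, 2022.

[Ong+20] G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.

[OS20] S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE JSAIT*, 2020.

[Pen+26] L. Peng et al. Recovery guarantees for continual learning of dependent tasks. arXiv:2604.17578.

[VT19] G. van de Ven, A. Tolias. Three scenarios for continual learning. arXiv:1904.07734.

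## A Two auxiliary lemmas

When a task $t$ is fixed, norms and inner products of functions refer to $L^2$ of its input distribution. We write $\phi=\phi_{w,b}$ for a random neuron, and $\phi\otimes\phi$ for the operator $\alpha\mapsto\langle\alpha,\phi\rangle\phi$.

The first lemma reduces our guarantees to the existence of cheap updates.

**Lemma 1.** Consider EWC or $\ell_1$-EWC with $\lambda=(16T/\epsilon)^2$ and positive damping. Let $h_1,\dots,h_T$ satisfy $L_t(h_t)\le1$, and put
$$A_t=\sum_{i<t}\tau_i^{-1/2},\qquad\delta_t=\frac{(\epsilon/8)^2}{\lambda(1+A_t^2)} .$$
Suppose that for every $t$ and every $\theta$ there is a $\Delta$ with
$$\|h_t-f_{\theta+\Delta}\|_t^2+\Omega_t(\Delta)\le\delta_t(1+|\theta|^2).\tag{2}$$
Then $L_t(f_{\theta_T})\le L_t(h_t)+\epsilon$ for all $t$, and $|\theta_T|\le A_{T+1}$.

*Proof.* Assume inductively that $|\theta_{t-1}|\le A_t$. The update in (2), for $\theta=\theta_{t-1}$, satisfies $\|h_t-f_{\theta+\Delta}\|_t^2+\lambda\Omega_t(\Delta)\le(\epsilon/8)^2$. Optimality of $\Delta_t$ and the triangle inequality give
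$$\sqrt{L_t(f_{\theta_t})+\lambda\Omega_t(\Delta_t)}\le\sqrt{L_t(h_t)}+\epsilon/8\le2 .$$
Thus $\Omega_t(\Delta_t)\le(\epsilon/(8T))^2$. By (1), we have $|\Delta_t|\le\tau_t^{-1/2}$, which continues the induction.

Also by (1), $\|f_{\Delta_t}\|_i\le\epsilon/(8T)$ for $i<t$. Summing over later tasks gives $\sqrt{L_t(f_{\theta_T})}\le\sqrt{L_t(h_t)}+\epsilon/4$. Squaring proves the claim. ∎

The number $\delta_t$ depends only on the earlier damping constants, so we can choose $\tau_1,\tau_2,\dots$ in order. The condition $L_t(h_t)\le1$ costs nothing, because $L_t(0)\le1$.

The second lemma constructs updates by duality.

**Lemma 2.** Let $c_1,\dots,c_k\ge0$ and $K=\frac1k\sum_jc_j\,\phi_j\otimes\phi_j$. Suppose that $\langle\alpha,r\rangle^2\le\delta\langle\alpha,(I+K)\alpha\rangle$ for all $\alpha$. Then there is a $\Delta$, supported on $\{j:c_j>0\}$, with
$$\|r-f_\Delta\|^2+\frac1k\sum_{j:\,c_j>0}\frac{\Delta_j^2}{c_j}\le\delta .$$

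*Proof.* Take $\alpha=(I+K)^{-1}r$ and $\Delta_j=c_j\langle\alpha,\phi_j\rangle$. Then $f_\Delta=K\alpha$, and the left side equals $\langle\alpha,(I+K)\alpha\rangle=\langle\alpha,r\rangle$. By hypothesis, $\langle\alpha,r\rangle^2\le\delta\langle\alpha,r\rangle$. ∎

We write $K_0=\mathbb E\,\phi\otimes\phi$, and use a hat for the corresponding average over the $k$ neurons. By Cauchy–Schwarz,
$$\langle\alpha,h-f_\theta\rangle^2\le(1+|\theta|^2)\big(\langle\alpha,h\rangle^2+\langle\alpha,\hat K_0\alpha\rangle\big).\tag{3}$$
For a weight function $\omega(w,b)\ge0$ and $Q=\mathbb E[\omega\,\phi\otimes\phi]$, independence of the neurons gives
$$\mathbb E\|\hat Q-Q\|_{\mathrm{HS}}^2\le\frac1k\,\mathbb E[\omega^2\|\phi\|^4].\tag{4}$$

## B Proof of Theorem 1: Very wide networks

### B.1 Proof of part i

We use Helgason's support theorem [Hel99, Ch. I, Thm. 2.6 and Cor. 2.8]: *if a continuous compactly supported function on $\mathbb R^d$ integrates to zero over every hyperplane disjoint from a compact convex set, then it vanishes outside that set.*

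Fix $t$, and let $H$ be the closed convex hull of the earlier inputs. For $t=1$, let $H$ be a point outside the unit ball. Define
$$D=\Big\{(w,b):\max_{x\in H}\langle w,x\rangle+b<0\Big\},\qquad Q=\mathbb E[1_D\,\phi\otimes\phi].$$
Neurons in $D$ have Fisher entry zero.

**The operator $Q$ is injective.** Suppose $\langle\alpha,Q\alpha\rangle=0$. The set $D$ is open and $(w,b)$ has a positive density. By continuity, $\langle\alpha,\phi_{w,b}\rangle=0$ on all of $D$.

Let $\nu$ be the signed measure with density $\alpha$ with respect to the input distribution. Let $\nu_\rho$ be its convolution with a smooth probability density supported in the ball of radius $\rho$. For every unit vector $w$,
$$\int\mathrm{relu}(\langle w,x\rangle-z)\,\nu_\rho(x)\,dx=0\quad\text{whenever }z>\max_{x\in H}\langle w,x\rangle+\rho .$$
Differentiating twice in $z$ shows that $\nu_\rho$ integrates to zero over every hyperplane that misses the closed $\rho$-neighborhood of $H$. Hence $\nu_\rho$ vanishes outside that neighborhood. Letting $\rho\to0$ shows that $\nu$ vanishes outside $H$. Since task $t$ gives $H$ no mass, $\alpha=0$.

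**Constructing the update.** Let $h_t(x)=\mathbb E_{P_t}[y\mid x]$ and $G=h_t\otimes h_t+K_0$. By injectivity, $(I+MQ)^{-1/2}\to0$ strongly as $M\to\infty$. Since $G$ is compact, $(I+MQ)^{-1/2}G^{1/2}\to0$ in norm. We may therefore fix $M$ with
$$G\preceq\tfrac{\delta_t}2(I+MQ).$$
By (4), for all large $k$, with probability at least $1-\epsilon/T$,
$$h_t\otimes h_t+\hat K_0\preceq\delta_t(I+M\hat Q).$$
Now (3) and Lemma 2, with $c_j=M1_D(w_j,b_j)$, give (2) for $\tau_t=1/M$. Lemma 1 and a union bound complete the proof. ∎

### B.2 Proof of part ii

The first task leaves the parameters at zero. Let $v=f_{\theta_2}(x_0)$. The optimality condition for the second task reads
$$\Delta_j=\frac{(1-v)\,\phi_j(x_0)}{\lambda(F_j+\tau_2)} .\tag{5}$$
Thus $v$ is a nonnegative multiple of $1-v$, so $v\in[0,1)$ and all $\Delta_j\ge0$. In particular, $f_{\theta_2}$ is convex. Jensen's inequality and Cauchy–Schwarz give
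$$v^2\le(\mathbb E_{P_1}[qf_{\theta_2}])^2\le L_1(f_{\theta_2})\,\mathbb E_{P_1}q^2 .$$
The claim follows from the identity
$$\min_v\ \big[\ell^2v^2+(1-v)^2\big]=\frac{\ell^2}{1+\ell^2},\tag{6}$$
applied with $\ell^2=1/\mathbb E_{P_1}q^2$. ∎

## C Proof of Theorem 2: Finite width

We first reduce the problem to polynomials of bounded degree. We then show that selective neurons represent these polynomials at a small cost. Define
$$p_l(w)=\mathbb E_{P_t}[\alpha(x)\langle w,x\rangle^l],\qquad M_J(\alpha)=\sum_{l=0}^J\mathbb E_{w\sim\mathcal N(0,I)}\,p_l(w)^2 .$$

### C.1 Reduction to polynomials

**Lemma 3.** For every $\delta>0$ there are $J$ and $C$, depending only on $\delta$, such that for all $\alpha$,
$$\sup_{h\in\mathcal F_1}\langle\alpha,h\rangle^2+\langle\alpha,K_0\alpha\rangle\le\delta\|\alpha\|^2+C\,M_J(\alpha).$$

*Proof.* For $V\ge1$, let
$$\varrho(z)=\frac z2+\frac1\pi\int_0^V\frac{1-\cos(\xi z)}{\xi^2}\,d\xi .$$
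For $V=\infty$ this formula gives $\mathrm{relu}(z)$, so $|\varrho-\mathrm{relu}|\le1/V$. Also, $|\varrho'|\le2$, and $|\varrho^{(l)}|\le V^{l-1}$ for $l\ge2$. Taylor's theorem gives, for $J\ge1$,
$$\Big|\mathrm{relu}(z+b)-\sum_{l=0}^J\frac{\varrho^{(l)}(b)}{l!}z^l\Big|\le\frac1V+\frac{V^J|z|^{J+1}}{(J+1)!}.$$
Choose first $V$ and then $J$ large. Then the right side has second moment at most $\delta/4$ whenever $|z|\le1$, and whenever $z$ is a centered Gaussian of variance at most one.

Take $z=\langle w,x\rangle$. By Cauchy–Schwarz and the independence of $w$ and $b$,
$$\mathbb E\langle\alpha,\phi\rangle^2\le\frac\delta2\|\alpha\|^2+2\,\mathbb E\Big[\sum_{l\le J}\frac{\varrho^{(l)}(b)^2}{(l!)^2}\Big]M_J(\alpha).$$
For $h=\mathrm{relu}(\langle v,\cdot\rangle+b')$ with $\|v\|\le1$ and $|b'|\le1$, the same expansion gives
$$\langle\alpha,h\rangle^2\le\frac\delta2\|\alpha\|^2+C\sum_{l\le J}p_l(v)^2 .$$
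It suffices to consider such $h$, by convexity.

It remains to check that $p_l(v)^2\le\mathbb E\,p_l(w)^2$. By homogeneity, take $\|v\|=1$, and write $w=gv+w'$ with $w'\perp v$. As a polynomial in $g$, the function $p_l(gv+w')$ has degree at most $l$, and its coefficient of $g^l$ is $p_l(v)$. Its Hermite expansion shows that its second moment is at least $l!\,p_l(v)^2$. ∎

### C.2 Selective neurons

From now on, $s$ is large in terms of the fixed parameters. The letter $C$ denotes constants that may change from line to line. They depend neither on $s$, nor on the dimension, nor on the distributions.

Fix $t\ge2$, with $c,u,\beta$ from the definition of separation. We have $|\beta|\le1$. Projecting $c$ onto the unit ball, we may assume $\|c\|\le1$. Write $w=gu+w'$ with $w'\perp u$, and define
$$a=\gamma s-2\sqrt s-1,\qquad\varepsilon_s=Te^{s-a^2/(2R^2)}=e^{-s^2/(2\kappa)+o(s^2)},$$
$$\psi(w')=\sum_{i<t}\mathbb E_{P_i}\,\mathrm{relu}(\langle w',x-c\rangle-a)^2 .$$
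Call $w'$ *good* if $|\langle w',c\rangle|\le\sqrt s$ and $\psi(w')\le\varepsilon_s$.

For an old input $x$, the variable $\langle w',x-c\rangle$ is a centered Gaussian of variance at most $R^2\le1$. Hence $\mathbb E\psi\le Te^{-a^2/(2R^2)}$, and Markov's inequality gives
$$\Pr[w'\text{ is not good}]\le2e^{-s/2}+e^{-s}\le3e^{-s/2}.\tag{7}$$

If there are at most $n$ old inputs and $n\varepsilon_s\le1$, then $\Pr[\psi>0]\le ne^{-a^2/(2R^2)}\le e^{-s}$. In this *finite case* we require $\psi(w')=0$ in the definition of good, and (7) still holds.

Call a neuron *selective* if $w'$ is good, $g\in[s,s+1]$, and $b$ belongs to
$$I_g=\{b:\ g\beta-\sqrt s-1\le-b\le g+\sqrt s+1\}.$$
For a selective neuron and an old input,
$$\langle w,x\rangle+b\le g(\beta-\gamma)+\sqrt s+\langle w',x-c\rangle-g\beta+\sqrt s+1\le\langle w',x-c\rangle-a .$$
Its Fisher entry is therefore at most $\psi(w')$. Thus, for selective neurons,
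$$F\le\varepsilon_s\ \text{ in general},\qquad F=0\ \text{ in the finite case}.\tag{8}$$
For $t=1$, take any $u$, set $\beta=-1$, and call every $w'$ good. All Fisher entries are then zero.

Let $\omega(w,b)$ be the indicator of being selective, divided by the joint density of $(g,b)$. For nonnegative $G$,
$$\mathbb E[\omega G]=\mathbb E_{w'}\Big[1_{\rm good}\int_s^{s+1}\!\!\int_{I_g}G\,db\,dg\Big].$$
On this range, $|b|\le2s$ and $\phi(x)\le4s+|\langle w',x\rangle|$. Therefore
$$\omega\le W_s:=e^{s^2/2+4s},\qquad\mathbb E[\omega(1+\|\phi\|^4)]\le s^C .\tag{9}$$

**Lemma 4.** Let $Q=\mathbb E[\omega\,\phi\otimes\phi]$. For fixed $J$ and large $s$, all $\alpha$ satisfy
$$M_J(\alpha)\le s^C\langle\alpha,Q\alpha\rangle+s^Ce^{-s/4}\|\alpha\|^2 .$$

*Proof.* Every univariate polynomial $q$ of degree at most $J$ satisfies
$$\mathbb E_{g\sim\mathcal N(0,1)}\,q(g)^2\le s^C\int_s^{s+1}q(g)^2\,dg .$$
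Indeed, its coefficients in powers of $g-s$ are bounded by a constant times its $L^2[s,s+1]$ norm. Applying this for each $w'$ gives
$$M_J(\alpha)\le s^C\sum_{l\le J}\int_s^{s+1}\mathbb E_{w'}\,p_l(gu+w')^2\,dg .\tag{10}$$

Fix $g\in[s,s+1]$. Let $\chi:\mathbb R\to[0,1]$ be a smooth cutoff that equals one on $[g\beta-\sqrt s,\,g+\sqrt s]$ and vanishes at distance one or more from this interval. We may take its first two derivatives bounded by an absolute constant. For $\chi_l(z)=z^l\chi(z)$,
$$\chi_l(z)=\int_{I_g}\chi_l''(-b)\,\mathrm{relu}(z+b)\,db .$$
Put $\tilde p_l(w)=\mathbb E_{P_t}[\alpha(x)\chi_l(\langle w,x\rangle)]$. By Cauchy–Schwarz,
$$\tilde p_l(w)^2\le s^C\int_{I_g}\langle\alpha,\phi_{w,b}\rangle^2\,db .\tag{11}$$

For an input of task $t$, we have $\chi(\langle w,x\rangle)=1$ unless $|\langle w',x\rangle|>\sqrt s$. This exception has probability at most $2e^{-s/2}$. Moreover, $\mathbb E_{w'}\langle w,x\rangle^{4l}\le s^C$. Apply Cauchy–Schwarz, first in $x$ and then in $w'$. Together with (7), this yields
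$$\mathbb E_{w'}(p_l-\tilde p_l)^2+\mathbb E_{w'}[1_{\rm not\ good}\,p_l^2]\le s^Ce^{-s/4}\|\alpha\|^2 .\tag{12}$$

Finally,
$$p_l^2\le2\cdot1_{\rm good}\,\tilde p_l^2+2(p_l-\tilde p_l)^2+1_{\rm not\ good}\,p_l^2 .$$
Inserting this into (10), and using (11) and (12), proves the lemma. ∎

### C.3 Assembling the bounds

Fix $t$, and suppose that $\tau_1,\dots,\tau_{t-1}$, and hence $\delta_t$, have been chosen. Let $k\ge e^{s^2/2+5s}$. By (4), (9) and Markov's inequality,
$$\|\hat Q-Q\|\le e^{-s/4},\qquad\|\hat K_0-K_0\|\le e^{-s/4},\qquad\frac1k\sum_j\omega_j\le s^C$$
hold together with probability $1-O(1/s)$. Here $\omega_j=\omega(w_j,b_j)$. For large $s$, this probability is at least $1-\epsilon/T$.

On this event, apply Lemma 3 with $\delta=\delta_t/(4B^2)$, and then Lemma 4. For large $s$, all $h\in\mathcal F_B$ and all $\alpha$ satisfy
$$\langle\alpha,h\rangle^2+\langle\alpha,\hat K_0\alpha\rangle\le\frac{\delta_t}2\big(\|\alpha\|^2+s^C\langle\alpha,\hat Q\alpha\rangle\big).$$
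By (3) and Lemma 2, for every such $h$ and every $\theta$, there is a $\Delta$ supported on selective neurons with
$$\|h-f_{\theta+\Delta}\|^2\le\frac{\delta_t}2(1+|\theta|^2),\qquad\frac1k\sum_{j:\,\omega_j>0}\frac{\Delta_j^2}{\omega_j}\le s^C(1+|\theta|^2).\tag{13}$$

Set $\tau_t=e^{-s^2}$. By (9) and (13), the damping term is at most $\tau_tW_ss^C(1+|\theta|^2)$, and $\tau_tW_ss^C\to0$. To obtain (2), it remains to make the Fisher term small. For $t=1$ it is zero, and a constant $s$ suffices.

**Part i.** By (8), (9) and (13),
$$\frac1k\sum_jF_j\Delta_j^2\le\varepsilon_sW_ss^C(1+|\theta|^2)=e^{-(1/\kappa-1)s^2/2+o(s^2)}(1+|\theta|^2).$$
For $\kappa<1$ the factor tends to zero, so a constant $s$ suffices for each task.

**Part ii.** The number $\delta_2$ does not depend on $n$. Take $s^2=(2\kappa+\eta)\log n$. Then $n\varepsilon_s=n^{-\eta/(2\kappa)+o(1)}$, so for large $n$ we are in the finite case and the Fisher term vanishes. The required width is
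$$e^{s^2/2+5s}=n^{\kappa+\eta/2+o(1)}\le n^{\kappa+\eta}.$$

**Part iii.** By Cauchy–Schwarz,
$$\Big(\frac1k\sum_j\sqrt{F_j}\,|\Delta_j|\Big)^2\le\varepsilon_s\Big(\frac1k\sum_j\omega_j\Big)\Big(\frac1k\sum_{j:\,\omega_j>0}\frac{\Delta_j^2}{\omega_j}\Big)\le\varepsilon_ss^C(1+|\theta|^2).$$
The factor tends to zero for every $\kappa$, so again a constant $s$ suffices.

In each case, (2) holds simultaneously for all $h_t\in\mathcal F_B$. Lemma 1 and a union bound over the tasks prove the theorem. ∎

## D Proof of Theorem 3: Long sequences

We show that, for each task, the neurons with Fisher entry zero span all functions on the inputs of that task. The EWC objective then has minimum zero. Every minimizer fits the new task and changes only neurons that vanish on all old inputs, which proves the theorem.

We use the notation of Section C.2, with $\psi(w')=0$ in the definition of good. Choose $s_0=s_0(R,\gamma,\eta)$ so that, for $s\ge s_0$, we have $a>0$,
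$$\frac{a^2}{2R^2}\ge\frac{s^2}{2\kappa+\eta},\qquad\text{and}\qquad2e^{-s/2}\le\frac18 .$$
Put $s^2=(2\kappa+\eta)\log(8N)+s_0^2$. Then $w'$ is good with probability at least $3/4$, and $W_s\le CN^{\kappa+\eta}$.

Fix a task with inputs $x_1,x_2,\dots$, a nonzero function $\alpha$ on these inputs, and an index $i$ with $\alpha(x_i)\ne0$. Draw $g$ uniformly from $[s,s+1]$, and $w'$ from its Gaussian law.

For $l\ne i$, the vector $x_i-x_l$ has a component of length at least $\zeta/\sqrt2$, either along $u$ or orthogonal to it. Hence $\langle w,x_i-x_l\rangle$ has density at most $\sqrt2/\zeta$. Put $\rho=\zeta/(12m)$. By a union bound, the following hold together with probability at least $1/4$:

- $w'$ is good;
- $|\langle w',x_i\rangle|\le\sqrt s$;
- $|\langle w,x_i-x_l\rangle|>\rho$ for all $l\neq i$.

In this case, the interval of radius $\rho$ around $-\langle w,x_i\rangle$ lies in $I_g$. On this interval, the piecewise linear function $b\mapsto\langle\alpha,\phi_{w,b}\rangle$ has exactly one kink, at the center. On one of the two halves it has nonzero slope, and so is nonzero almost everywhere.

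The density of $(g,b)$ is at least $1/W_s$ on the selective range. Hence a neuron drawn from the original distribution satisfies
$$\Pr[F=0\text{ and }\langle\alpha,\phi\rangle\ne0]\ge q:=\frac{\zeta}{48\,mW_s}.$$

Now reveal the neurons one at a time. As long as those with $F=0$ do not span, choose $\alpha\ne0$ orthogonal to their span. The next neuron increases the dimension with probability at least $q$. So a group of $\lfloor k/m\rfloor$ neurons fails to increase it with probability at most $e^{-q\lfloor k/m\rfloor}$.

Each task needs at most $m$ increases, and all tasks together need $N$. The total failure probability is therefore at most $Ne^{-q\lfloor k/m\rfloor}$, which is at most $\epsilon$ for the stated width. ∎

## E Proof of the results in Section 6

### E.1 Proof of Theorem 4

Let $g_j=\langle w_j,e_0\rangle$ and $w_{ji}=\langle w_j,e_i\rangle$. Define
$$z_j=\mathrm{relu}(\gamma g_j+b_j),\qquad m_j=\frac1n\sum_{i=1}^n\mathrm{relu}(Rw_{ji}+b_j),\qquad\bar w_j=\frac1n\sum_{i=1}^nw_{ji}.$$
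Let $p(b)=\Pr[R\xi+b\ge1]$ for $\xi\sim\mathcal N(0,1)$.

**No useful neuron has an unusually small Fisher entry.** Put $s=\sqrt{2(\kappa-\eta)\log n}$. With probability at least $1-1/s$, all $g_j\le s$. In that case $z_j>0$ implies $b_j\ge-\gamma s$.

For $b\ge-\gamma s$, we have $p(b)\ge n^{-1+\eta/\kappa+o(1)}$. The entry $F_j$ is at least the fraction of indices $i$ with $Rw_{ji}+b_j\ge1$. Given $b_j$, the Chernoff bound shows that $F_j<p(b_j)/2$ with probability at most $e^{-np(b_j)/8}$. A union bound gives, with probability $1-o(1)$ as $n\to\infty$,
$$F_j\ge p(b_j)/2\quad\text{for all }j\text{ with }z_j>0 .\tag{14}$$

**The update spreads to the old task.** Assume (14). The first task leaves the parameters at zero. A neuron with $z_j=0$ either stays unchanged or vanishes on both tasks. We therefore restrict all sums to neurons with $z_j>0$.

By (5), the update is proportional to $z_jD_j$, where $D_j=(1+\tau_2)/(F_j+\tau_2)$. If the final prediction on the new example is $v$, the mean prediction on the old examples is $\ell v$, with
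$$\ell=\frac{\sum_jz_jm_jD_j}{\sum_jz_j^2D_j}.$$
By (6), the sum of the two losses is at least $\ell^2/(1+\ell^2)$. The ratio $\ell$ does not depend on $\lambda$. For every $\tau_2\ge0$,
$$\frac1{1+F_j}\le D_j\le1+\frac1{F_j}\le\frac3{p(b_j)} .\tag{15}$$

**Bounding the numerator.** Call a neuron *ordinary* if $b_j\in[1,2]$, $g_j\ge0$, $\bar w_j\ge0$ and $\frac1n\sum_iw_{ji}^2\le2$. By symmetry and Markov's inequality, this has probability at least $(e^{-1}-e^{-2})/16>1/100$.

An ordinary neuron has $z_j\ge1$, $m_j\ge1$ and $F_j\le12$. There are at least $k/200$ ordinary neurons with probability at least $1/200$, and with probability tending to one as $k\to\infty$. On that event, both the numerator and the denominator of $\ell$ are at least $k/2600$.

**Bounding the denominator.** For $b<0$,
$$\mathbb E[z^2\mid b]\le\gamma^2e^{-b^2/(2\gamma^2)},\qquad\frac1{p(b)}\le e^{b^2/(2R^2)+C_R(1+|b|)} .\tag{16}$$
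The product is bounded because $\gamma<R$. For $b\ge0$, we have $p(b)\ge p(0)>0$. Hence $M=\mathbb E[3z^2/p(b)]$ is finite, and the law of $z^2/p(b)$ does not depend on $n$.

By Markov's inequality, $\sum_j3z_j^2/p(b_j)\le800Mk$ with probability at least $1-1/800$. By the law of large numbers, this probability tends to one as $k\to\infty$.

Combining the three events and using (15) gives $\ell\ge1/(2600\cdot800M)$ with the stated probabilities. This proves the first claim.

**Small gaps.** Let $\gamma\le R/2$. Jensen's inequality gives $z_j-m_j\le\gamma|g_j|+|\bar w_j|$. Suppose (14) holds and there are at least $k/200$ ordinary neurons. Then
$$1-\ell\le\frac{2600}k\sum_j\frac{3z_j(\gamma|g_j|+|\bar w_j|)}{p(b_j)} .$$
By Cauchy–Schwarz given $b_j$, and by (16), the right side has expectation at most $C'_R(\gamma+n^{-1/2})$. Markov's inequality and (6) prove the last claim. ∎

### E.2 Proof of Theorem 5, part i

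Since $\mathbb E\,\mathrm{relu}(\xi)>3/8$ for a standard Gaussian $\xi$, Gaussian concentration shows the following. With probability at least $1-2ke^{-\eta^2d/2}$, all initial weight vectors satisfy
$$\frac1d\sum_lw_{jl}\ge-\eta,\qquad\frac1d\sum_l\mathrm{relu}(w_{jl})\ge\frac14 .$$
On this event, for all $j$ and all $z>0$,
$$\frac1d\sum_l\mathrm{relu}\Big(z+\frac{w_{jl}}2\Big)\ge\max\Big\{\frac18,\ z-\frac\eta2\Big\}\ge\frac z{1+4\eta}.\tag{17}$$

Consider a minimizer. Let $\theta_j$ be its output weights, $z_j$ its preactivations at $x_0$, and $v$ its prediction at $x_0$. If $v\le0$, then $L_2\ge1$ and we are done, so assume $v>0$.

No nontrivial shrinkage of the update can leave $v$ unchanged, because it would lower the objective. This has three consequences.

1. If $\theta_j\ne0$, then $z_j>0$. Otherwise we could set $\theta_j=0$.
2. All $\theta_j\ge0$. Otherwise we could set the negative output weights to zero and scale down the positive ones.
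3. If $\theta_j>0$, no hidden weight of neuron $j$ has decreased. Otherwise we could restore that weight, which does not lower $z_j$ because $x_0\ge0$, and then scale down $\theta_j$ as needed.

Hence, if $\theta_j>0$, the preactivation of neuron $j$ at $x_0+e_l/2$ is at least $z_j+w_{jl}/2$. By (17), the mean prediction on task 1 is at least $v/(1+4\eta)$. Now (6) gives
$$L_1+L_2\ge\frac1{1+(1+4\eta)^2}\ge\frac12-2\eta .\qquad∎$$

### E.3 Proof of Theorem 5, part ii

The penalty is a positive multiple of $\|SJ_1\Delta\|^2$, where $J_1$ is the Jacobian of the predictions on task 1 and $S$ is a $d\times d$ Gaussian matrix. Since $S$ is almost surely invertible, the penalty vanishes exactly when the old predictions are unchanged. It therefore suffices that the neurons span all functions on the $d+1$ inputs.

These inputs are affinely independent, so the vector of preactivations of a neuron has a density. Fix $\alpha\ne0$ and an input at which $\alpha$ is nonzero. A neuron is active there with probability $1/2$, and on that event $\langle\alpha,\phi\rangle\ne0$ almost surely.

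Thus each neuron increases the dimension of an incomplete span with probability at least $1/2$. By Hoeffding's inequality, $4(d+1)$ neurons fail to span with probability at most $e^{-(d+1)/2}$. ∎
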